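\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Simplicial strongly convex problems are unknotted]{All unconstrained simplicial strongly convex\\ problems are unknotted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a simplicial problem of minimizing $m$ functions on $\R^n$, the Pareto set is a topological simplex whose faces correspond to the subproblems.
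This says nothing about how the simplex lies in $\R^n$, and without differentiability it might be knotted or wild.
We show that this never happens if the objectives are strongly convex, or merely continuous and strictly quasiconvex with bounded sublevel sets.
A homeomorphism of the whole space splits the variables into $m-1$ position variables and $n-m+1$ distance variables.
In these coordinates the Pareto set is a straight simplex, and the nearest-point projection onto it strictly improves every objective at every point outside it.
For $n\geq 2m$, similar coordinates exist for all unconstrained strongly convex problems, simplicial or not; for $m\leq n\leq 2m-4$, they need not exist.
Finally, we construct a non-differentiable strongly convex problem on $\R^4$ whose Pareto set is a knotted disk, and we prove that no strongly convex $C^1$ problem has such a Pareto set.
\end{abstract}
\maketitle

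\section{Introduction}\label{sec:intro}
Let $f=(f_1,\dots,f_m):\R^n\to\R^m$ be a mapping whose components are to be minimized at the same time.
The solutions of this problem form the Pareto set, a subset of the decision space $\R^n$.
A common picture of the decision space uses two kinds of variables.
There are $m-1$ \emph{position variables}, which select a trade-off, and $n-m+1$ \emph{distance variables}, which can be optimized with no conflict among the objectives.
The Euclidean location problem with affinely independent sites has this form \cite{Kuhn}, and standard test problems are built on the same idea \cite{DTLZ,WFG}.
It is natural to ask which problems can be brought into this form by a change of variables.

Much is known about the Pareto set as an abstract space.
Under suitable convexity assumptions, it is contractible \cite{Peleg,Benoist}.
The description of it as a curved simplex goes back to Smale \cite{Smale}.
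For strongly convex mappings whose differential has rank $m-1$ on the Pareto set, this description was established by Hamada, Hayano, Ichiki, Kabata and Teramoto \cite{HHIKT} in class $C^2$, and by Hamada and Ichiki \cite{HI} in class $C^1$.
Mizota, Hamada and Ichiki \cite{MHI} dropped differentiability and proved that the Pareto set of every unconstrained strongly convex problem is a continuous image of a simplex, face by face.
They proposed the study of simplicial problems without differentiability, and expected it to differ greatly from the differentiable case.

However, a parametrization of the Pareto set does not give coordinates on the space around it.
In the differentiable case, local coordinates come from a rank condition and the implicit function theorem (see \cite{Hillermeier,HHIKT}).
Without differentiability, there is a real obstruction.
A topological simplex in $\R^n$ can be knotted or wild \cite{FoxArtin,DV}, and then no homeomorphism of $\R^n$ makes it straight.
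Even a piecewise linear parametrization does not exclude this, as the cone over a knot shows.

In this paper, we prove that every unconstrained simplicial strongly convex problem has global position and distance variables.
There is no assumption on derivatives or on $n$, and strong convexity can be weakened to strict quasiconvexity, continuity and boundedness of the sublevel sets.
The main idea is that, near a Pareto solution, the complement of the Pareto set is controlled by the directions in which no objective decreases.
We compute the homotopy type of this set of directions and then apply a flatness criterion from geometric topology.

The main result (Theorem~\ref{thm:main}) and its companions are stated in Section~\ref{sec:main}.
Section~\ref{sec:pre} contains the lemmas, and Section~\ref{sec:proof} the proof.
In Section~\ref{sec:app}, we turn to problems which are not simplicial, including the elastic net, and construct knotted Pareto sets.
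Section~\ref{sec:conc} lists what remains open.

\section{Main result}\label{sec:main}
Let $m$ and $n$ be positive integers and set $M=\{1,\dots,m\}$.
For $a,b\in\R^m$, we write $a\leq b$ (resp., $a<b$) if $a_i\leq b_i$ (resp., $a_i<b_i$) for \emph{all} $i\in M$.
The Euclidean norm is $\norm{\cdot}$, and $B^k$ is the closed unit ball of $\R^k$.

The \emph{Pareto set} $X^*(f)$ of $f:\R^n\to\R^m$ consists of the points $x$ for which no $y$ satisfies $f(y)\leq f(x)$ and $f(y)\neq f(x)$.
For $\emptyset\neq I\subseteq M$, set $f_I=(f_i)_{i\in I}$ and
\[
\Delta_I=\Bigl\{w\in\R^m \Bigm| w\geq 0,\ \sum_{i\in M}w_i=1,\ w_i=0\ (i\notin I)\Bigr\},\qquad \Delta^{m-1}=\Delta_M.
\]
By an isometry of its affine hull, we also regard $\Delta^{m-1}$ as a subset of $\R^{m-1}$.

\begin{definition}[\cite{HHIKT,MHI}]\label{def:simp}
The problem of minimizing $f$ is \emph{$C^0$ weakly simplicial} if some continuous mapping $\Phi:\Delta^{m-1}\to X^*(f)$ satisfies $\Phi(\Delta_I)=X^*(f_I)$ for all non-empty $I\subseteq M$.
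It is \emph{$C^0$ simplicial} if, in addition, $\Phi$ can be chosen to be a homeomorphism and $f|_{X^*(f)}$ is a topological embedding.
\end{definition}

A function $g:\R^n\to\R$ is \emph{strongly convex} if $g-\frac{\alpha}{2}\norm{\cdot}^2$ is convex for some $\alpha>0$.
It is \emph{strictly quasiconvex} if
\[
g((1-t)x+ty)<\max\{g(x),g(y)\}\qquad (x\neq y,\ 0<t<1).
\]
A mapping $f$ is \emph{strongly convex} if every $f_i$ is so.
We call $f$ \emph{admissible} if every $f_i$ is continuous, is strictly quasiconvex and has bounded sublevel sets.
Strongly convex mappings are admissible by \cite[Lemmas~1, 5 and~6]{MHI}.

\begin{theorem}[\cite{MHI}]\label{thm:MHI}
For every strongly convex mapping $f:\R^n\to\R^m$, the problem of minimizing $f$ is $C^0$ weakly simplicial.
One can take $\Phi$ to be the mapping $x^*(w)=\argmin_x\sum_{i\in M}w_if_i(x)$.
\end{theorem}

The following definition makes the picture of Section~\ref{sec:intro} precise.
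The terms are borrowed from \cite{WFG}.

\begin{definition}\label{def:pd}
Suppose that $n\geq m-1$.
\emph{Position--distance coordinates} for $f:\R^n\to\R^m$ consist of a homeomorphism $H:\R^{m-1}\times\R^{n-m+1}\to\R^n$, a compact set $K\subseteq\R^{m-1}$ and a continuous retraction $\rho:\R^{m-1}\to K$ with the following properties.
\begin{enumerate}[(P1)]
\item $X^*(f)=H(K\times\{0\})$.
\item $f(H(\rho(u),0))<f(H(u,v))$ for all $(u,v)\notin K\times\{0\}$.
\item $f(H(u,tv))<f(H(u,v))$ for all $u\in K$, $v\neq0$ and $0\leq t\leq\frac12$.
\end{enumerate}
\end{definition}

The model is the location problem $f_i(x)=\norm{x-a_i}^2$, where $a_1,\dots,a_m$ are the vertices of $\Delta^{m-1}\times\{0\}$.
There, $H$ is the identity and $\rho$ is the nearest-point projection.
Our main result reduces all simplicial admissible problems to this picture.

\begin{theorem}\label{thm:main}
Let $f:\R^n\to\R^m$ be an admissible mapping, for example a strongly convex one.
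Suppose that the problem of minimizing $f$ is $C^0$ simplicial, and let $\Phi$ be any homeomorphism as in Definition~\ref{def:simp}.
Then $n\geq m-1$, and $f$ has position--distance coordinates in which $K=\Delta^{m-1}$, $\rho$ is the nearest-point projection, and $H(w,0)=\Phi(w)$ for all $w\in\Delta^{m-1}$.
In particular,
\[
X^*(f_I)=H(\Delta_I\times\{0\})\qquad(\emptyset\neq I\subseteq M).
\]
\end{theorem}

\begin{remark}
Some convexity is needed.
Let $\Phi:\Delta^{m-1}\to\R^n$ be any embedding, however wild, and extend $\Phi^{-1}$ to a continuous mapping $\psi:\R^n\to\Delta^{m-1}$.
If $a_1,\dots,a_m$ are the vertices of $\Delta^{m-1}$, the functions $\norm{\psi(x)-a_i}^2+\dist(x,\Phi(\Delta^{m-1}))$ define a $C^0$ simplicial problem with Pareto set $\Phi(\Delta^{m-1})$.
\end{remark}

A set $S\subseteq\R^n$ is a \emph{locally flat $k$-submanifold} if each of its points has an open neighborhood $U$ such that $(U,U\cap S)$ is homeomorphic to $(\R^n,\R^k\times\{0\})$.
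The local part of Theorem~\ref{thm:main} holds without simpliciality.
Set
\[
S_I(f)=X^*(f_I)\setminus\bigcup_{\emptyset\neq J\subsetneq I}X^*(f_J).
\]

\begin{theorem}\label{thm:strata}
Let $f:\R^n\to\R^m$ be admissible.
Then $X^*(f)$ is the union of the sets $S_I(f)$, and each $S_I(f)$ is empty or a locally flat $(|I|-1)$-submanifold of $\R^n$.
\end{theorem}

Let $z(x)$ be the orthogonal projection of $f(x)$ to the hyperplane $E=\{u\in\R^m\mid\sum_iu_i=0\}$, which we identify with $\R^{m-1}$.

\begin{remark}
If $f$ is of class $C^1$ and satisfies the rank condition of \cite{HI}, then $z$ is a submersion near the Pareto set, and the Pareto set is locally a graph over $z$.
This argument breaks down without differentiability.
On $\R^2$, let
\[
f_1(x)=\norm{x}^2+\max\{x_1,x_2\},\qquad f_2(x)=\norm{x}^2+\max\{-x_1,x_2\}.
\]
Then $0\in S_{\{1,2\}}(f)$, but $z$ vanishes on the wedge $x_2\geq|x_1|$.
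Hence $z$ is not a component of any topological chart at $0$.
\end{remark}

With enough variables, simpliciality can also be dropped from the global statement.

\begin{theorem}\label{thm:many}
\begin{enumerate}[\rm(1)]
\item If $n\geq2m$, every strongly convex mapping $f:\R^n\to\R^m$ has position--distance coordinates with $K=z(X^*(f))$ and $H(z(x),0)=x$ for all $x\in X^*(f)$.
\item If $m\leq n\leq2m-4$, some strongly convex quadratic mapping $f:\R^n\to\R^m$ has no position--distance coordinates.
\end{enumerate}
\end{theorem}

A \emph{$k$-cell} is a subset of $\R^n$ homeomorphic to $B^k$.
It is \emph{flat}, or unknotted, if it is the image of $B^k\times\{0\}$ under a homeomorphism of $\R^n$.
The last theorem shows that strong convexity alone does not prevent knots, and that they are caused by non-differentiability.

\begin{theorem}\label{thm:knot}
\begin{enumerate}[\rm(1)]
\item Any union of finitely many convex polytopes in $\R^n$ with a common point is the Pareto set of a strongly convex mapping $\R^n\to\R^m$ for some $m$.
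In particular, some strongly convex problem on $\R^4$ has a non-flat $2$-cell as its Pareto set.
\item If $f:\R^n\to\R^m$ is a strongly convex $C^1$ mapping and $X^*(f)$ is a cell of any dimension, then $X^*(f)$ is flat.
\end{enumerate}
\end{theorem}

\section{Preliminaries for the proof of Theorem~\ref{thm:main}}\label{sec:pre}
In this section and the next, $f:\R^n\to\R^m$ is admissible.

\subsection{Retractions}
We need Pareto sets of restrictions of $f$ to parallel planes.
Let $V$ be a linear subspace of $\R^n$, and let $b_V:\R^n\to V^\perp$ be the orthogonal projection.
Let $\Sigma_V$ be the set of those $y\in\R^n$ which are Pareto solutions of $f|_{y+V}$.
Thus $X^*(f)=\Sigma_{\R^n}\subseteq\Sigma_V$.

For $(u,b)\in E\times V^\perp$ and $y\in\R^n$, set
\[
q_V(u,b)=\argmin_{x\in b+V}\ \max_{i\in M}\,(f_i(x)-u_i),\qquad \chi_V(y)=(z(y),b_V(y)),
\]
and $r_V=q_V\circ\chi_V$.
This is the scalarization of Pascoletti and Serafini \cite{PS}.
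The minimizer exists and is unique, since the maximum is again continuous and strictly quasiconvex with bounded sublevel sets.
For $V=\R^n$, we write $q(u)$ and $r=q\circ z$.
We also use the merit function (cf.~\cite{TFY})
\[
T(y)=\max_{x\in\R^n}\min_{i\in M}\,(f_i(y)-f_i(x))=\min_{i\in M}\,\bigl(f_i(y)-f_i(r(y))\bigr).
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}[\rm(1)]
\item If $x\neq y$ and $f(x)\leq f(y)$, then $f((1-t)x+ty)<f(y)$ for $0<t<1$, and $f(y)<f(y+t(y-x))$ for $t>0$.
\item A point $y$ lies in $\Sigma_V$ if and only if no $x\in y+V$ satisfies $f(x)<f(y)$.
In this case, $y$ is the only point $x\in y+V$ with $f(x)\leq f(y)$.
In particular, $X^*(f_J)\subseteq X^*(f_I)$ for $J\subseteq I$.
\item The mapping $q_V$ is continuous, $r_V$ is a retraction of $\R^n$ onto $\Sigma_V$, and $f(r_V(y))<f(y)$ for $y\notin\Sigma_V$.
\item The function $T$ is continuous and non-negative, tends to infinity with $\norm{y}$, and vanishes exactly on $X^*(f)$.
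Hence $X^*(f)$ is compact.
Moreover, $f(y)<f(y')$ implies $T(y)<T(y')$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For (1), apply strict quasiconvexity to the segments from $x$ to $y$ and from $x$ to $y+t(y-x)$.
Assertion (2) follows from (1) by taking midpoints.

Let $(u_k,b_k)\to(u,b)$.
Comparing $q_V(u_k,b_k)$ with $b_k+v$ for fixed $v\in V$, we see that this sequence is bounded and that each of its limit points is a minimizer for $(u,b)$.
Thus $q_V$ is continuous.
Its values lie in $\Sigma_V$ by (2).
Since $f(y)-z(y)$ is a multiple of $(1,\dots,1)$, the point $r_V(y)$ minimizes $\max_i(f_i-f_i(y))$ on $y+V$.
By (2), the minimizer is $y$ if $y\in\Sigma_V$, and the minimum is negative otherwise.
This proves (3).
Assertion (4) follows from (3), the definition of $T$ and the bound $T(y)\geq\min_i(f_i(y)-f_i(0))$.
\end{proof}

\subsection{Ascent directions}
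For $x\in\Sigma_V$, define the compact set
\[
A_V(x)=\{v\in V\mid\norm{v}=1,\ f(x+tv)\geq f(x)\text{ for all }t>0\}.
\]
Without differentiability, the cone over $A_V(x)$ need not be convex.
Nevertheless, we can determine its homotopy type.

\begin{lemma}\label{lem:cone}
Let $x\in\Sigma_V$ and $\emptyset\neq I\subseteq M$.
Suppose that no $y\in x+V$ satisfies $f_I(y)<f_I(x)$, and that for each $i\in I$ there is $v_i\in V$ with
\begin{equation}\label{eq:vi}
f_j(x+v_i)<f_j(x)\qquad(j\in M\setminus\{i\}).
\end{equation}
If $I\neq M$, then $A_V(x)$ is contractible.
If $I=M$, then $A_V(x)$ is homotopy equivalent to the sphere of dimension $\dim V-m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Let $D_j$ be the set of $v\in V$ such that $f_j(x+tv)<f_j(x)$ for some $t>0$, or equivalently for all small $t>0$.
It is an open convex cone in $V$ which does not contain $0$.
By assumption, $\bigcap_{i\in I}D_i=\emptyset$, and $v_i\in D_j$ for $j\neq i$.
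Set $C=V\setminus\bigcup_{j\in M}D_j$.
Then $C\setminus\{0\}$ is homotopy equivalent to $A_V(x)$.
Since $\overline{D_j}+D_j\subseteq D_j$, we have
\begin{equation}\label{eq:sub}
v\notin D_j,\ d\in D_j\quad\Longrightarrow\quad v-d\notin\overline{D_j},\text{ and in particular }v-d\neq0.
\end{equation}

We claim that there are a linear subspace $L\subseteq V$ of codimension $|I|-1$ and a vector $v_*\in L$ with the following properties:
\begin{enumerate}[(a)]
\item $L\cap D_i=\emptyset$ for $i\in I$, and $v_*\in D_j$ for $j\notin I$;
\item $(C\cap L)\setminus\{0\}$ is a deformation retract of $C\setminus\{0\}$.
\end{enumerate}
The lemma follows from this claim.
Indeed, if $I=M$, then $C\cap L=L$.
If $I\neq M$, then the homotopy $(1-s)v-sv_*$ $(0\leq s\leq1)$ stays in $(C\cap L)\setminus\{0\}$ by (a) and \eqref{eq:sub}, and contracts this set to $-v_*$.

If $I=\{i\}$, then $D_i=\emptyset$, and we take $L=V$ and $v_*=v_i$.
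Suppose that $|I|\geq2$.
Then every $D_i$ is non-empty.
As in \cite{DM}, we separate $\prod_{i\in I}D_i$ from the diagonal of $V^I$.
This gives linear forms $g_i$ $(i\in I)$, not all zero, such that $\sum_{i\in I}g_i=0$ and $g_i\leq0$ on $D_i$.
At least two of them are non-zero, and a non-zero $g_j$ is negative on $D_j$.
Hence $g_i(v_i)=-\sum_{j\neq i}g_j(v_i)>0$ for every $i\in I$, and so all the forms are non-zero.

The matrix $G=(g_j(v_i))_{j,i\in I}$ therefore has negative off-diagonal entries and zero column sums.
Apply the Perron--Frobenius theorem to the positive stochastic matrix $\id-\varepsilon G$, where $\varepsilon>0$ is small.
It shows that $\ker G$ is spanned by one positive vector $(\tau_i)_{i\in I}$.
Thus $L=\bigcap_{i\in I}\ker g_i$ has codimension $|I|-1$, and (a) holds with $v_*=\sum_{i\in I}\tau_iv_i$.

To prove (b), write $a^\pm=\max\{\pm a,0\}$ and consider the differential equation
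\[
\dot v=-\sum_{i\in I}g_i(v)^+\,v_i
\]
on $V$.
Its right-hand side is Lipschitz and vanishes on $L$.
Along a solution, set $a_j=g_j(v)$ and $\sigma=\sum_ja_j^+=\sum_ja_j^-$.
Let $c>0$ be the least absolute value of an off-diagonal entry of $G$.
Whenever $a_j\leq0$, we have $\dot a_j\geq c\sigma$.
Hence $a_j$ remains non-negative once it is non-negative, and $\dot\sigma\leq-c\sigma$ almost everywhere.
It follows that $v(t)$ converges to a point $v(\infty)\in L$, uniformly for bounded $v(0)$.
The flow is thus a deformation retraction of $V$ onto $L$, parametrized by $t\in[0,\infty]$.

It remains to check that $v(t)\in C\setminus\{0\}$ for $v(0)\in C\setminus L$ and $0<t\leq\infty$.
Fix $j\in M$.
Suppose first that $j\notin I$, or that $j\in I$ and $a_j<0$ on $[0,t)$.
Then $v(0)-v(t)$ is a combination of the $v_i$ $(i\neq j)$ with non-negative coefficients, not all zero.
Hence it lies in $D_j$, and \eqref{eq:sub} gives $v(t)\notin D_j$ and $v(t)\neq0$.
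In the remaining case, $a_j(t)\geq0$, and again $v(t)\notin D_j$.
Therefore $v(t)\in C$.

Finally, by uniqueness of solutions, $v$ does not reach $L$ in finite time.
The sets $\{j\in I\mid a_j(s)<0\}$ are thus non-empty for all $s<\infty$, and they decrease with $s$.
Some index belongs to all of them, and the first case applies to this index.
Hence $v(t)\neq0$.
\end{proof}

A closed set $S$ is \emph{$1$-LCC} (locally $1$-co-connected) at $x\in S$ if every neighborhood $U$ of $x$ in $\R^n$ contains a neighborhood $U'$ of $x$ such that all loops in $U'\setminus S$ are null-homotopic in $U\setminus S$.

\begin{lemma}\label{lem:lcc}
Let $x\in\Sigma_V$.
If $A_V(x)$ is contractible or homotopy equivalent to the $0$-sphere, then $\Sigma_V$ is $1$-LCC at $x$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lcc}]
For $y\notin\Sigma_V$, let $\nu(y)\in V$ be the unit vector in the direction of $y-r_V(y)$.
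It depends continuously on $y$.
By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:ray}
f(y+t\nu(y))\geq f(y)>f(r_V(y))\qquad(t\geq0).
\end{equation}
In particular, the ray $y+t\nu(y)$ misses $\Sigma_V$.
If $y_k\to x$ and $\nu(y_k)\to v$, then \eqref{eq:ray} gives $v\in A_V(x)$.
Hence
\begin{equation}\label{eq:usc}
\dist(\nu(y),A_V(x))\to0\qquad(y\to x,\ y\notin\Sigma_V).
\end{equation}

Let $U$ be the open ball with center $x$ and radius $2\delta$.
By Lemma~\ref{lem:basic}\,(2), the set $A=x+\delta A_V(x)$ lies in the open set $U\setminus\Sigma_V$.
It consists of one or two disjoint contractible compact pieces.
By the Tietze theorem, a contraction of a piece extends to a null-homotopy, within $U\setminus\Sigma_V$, of a neighborhood of that piece.
Thus $A$ has a neighborhood $N$ all of whose loops are null-homotopic in $U\setminus\Sigma_V$.
If $U'$ is a small enough ball around $x$, then by \eqref{eq:usc} the homotopy $y+t\nu(y)$ $(0\leq t\leq\delta)$ moves $U'\setminus\Sigma_V$ into $N$ within $U\setminus\Sigma_V$.
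\end{proof}

\subsection{Flat embeddings}
We use two results of geometric topology.

\begin{theorem}\label{thm:top}
\begin{enumerate}[\rm(1)]
\item Let $S$ be a topological $(n-1)$-manifold without boundary which is a closed subset of an open set of $\R^n$.
If $S$ is $1$-LCC at each of its points, then $S$ is locally flat.
\item Each of the two complementary domains of a locally flat $(n-1)$-sphere in the $n$-sphere has closure homeomorphic to $B^n$.
\end{enumerate}
\end{theorem}

Assertion (1) is classical for $n\leq2$.
It is due to Bing \cite{Bing} for $n=3$, to Freedman and Quinn \cite[Section~9.3]{FQ} for $n=4$, and to \v{C}ernavski\u{\i} \cite{Cernavskii} and Daverman \cite{Daverman} for $n\geq5$; see also \cite[Chapter~7]{DV}.
Assertion (2) is due to Brown \cite{Brown1,Brown2}.

The next lemma goes back to Lacher \cite{Lacher}.
We include a proof.

\begin{lemma}\label{lem:tube}
Let $N\subseteq\R^n$ be open, and let $Y$ be a locally flat $k$-submanifold which is closed in $N$ and homeomorphic to $\R^k$, where $0<k<n$.
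Then there is an open embedding $e:Y\times\R^{n-k}\to N$ with $e(y,0)=y$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
A \emph{frame} of an open set $O\subseteq Y$ is an open embedding $e:O\times\R^{n-k}\to N$ with $e(y,0)=y$ and $e^{-1}(Y)=O\times\{0\}$.
By local flatness, the sets which have frames cover $Y$.
Identify $Y$ with $\R^k$, and let $O_j=\{\norm{y}<j\}$.
We may assume that $O_1$ has a frame $e_1$.

Suppose that $O_j$ has a frame $e_j$, and set $Z_j=\{(y,v)\mid\norm{y}\leq j-1,\ \norm{v}\leq j\}$.
Take a diffeomorphism $g$ of $Y$ with $g(O_j)=O_{j+1}$ which is smoothly isotopic to the identity with compact support in $\{\norm{y}>j-1\}$.
Subdivide the time interval and use a partition of unity.
This writes $g$ as a finite composition of diffeomorphisms, each joined to the identity by an isotopy $(h_t)$, $h_0=\id$, with compact support in a framed subset of $\{\norm{y}>j-1\}$.
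In the corresponding frame, the formula
\[
(y,v)\mapsto\bigl(h_{(1-\norm{v}/\delta)^+}(y),v\bigr)
\]
extends $h_1$ to a homeomorphism of $N$.
For small $\delta>0$, it fixes the compact set $e_j(Z_j)$ pointwise.

Composing these homeomorphisms, we obtain an extension $\hat g$ of $g$.
Then $e_{j+1}=\hat g\circ e_j\circ(g^{-1}\times\id)$ is a frame of $O_{j+1}$ which agrees with $e_j$ on $Z_j$.
The limit of the $e_j$ is the required embedding.
\end{proof}

\begin{lemma}\label{lem:cell}
Let $\Phi:B^k\to P\subseteq\R^n$ be a homeomorphism.
Set $\partial P=\Phi(\partial B^k)$ and $P^\circ=P\setminus\partial P$.
Suppose that $P^\circ$ is locally flat and that $P$ is $1$-LCC at every point of $\partial P$.
Then there is a homeomorphism $H_0:\R^k\times\R^{n-k}\to\R^n$ with $H_0(u,0)=\Phi(u)$ for $u\in B^k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
We may assume that $k\geq1$.
We first thicken $P$ to an $n$-cell $B$.
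If $k=n$, set $B=P$, $\widetilde\Phi=\Phi$ and $\kappa=\id$.
Otherwise, take $e:P^\circ\times\R^{n-k}\to\R^n\setminus\partial P$ as in Lemma~\ref{lem:tube}.
After rescaling the second factor by a positive continuous function on $P^\circ$, we have
\begin{equation}\label{eq:taper}
\norm{e(x,v)-x}\leq\tfrac12\dist(x,\partial P)\qquad(\norm{v}\leq2).
\end{equation}
Set $B=\partial P\cup e(P^\circ\times B^{n-k})$.
By \eqref{eq:taper}, the formula
\[
\widetilde\Phi(u,v)=e\Bigl(\Phi(u),\,v\big/\sqrt{1-\norm{u}^2}\Bigr)\qquad(\norm{u}<1)
\]
extends $\Phi$ to a homeomorphism $\widetilde\Phi:B^n\to B$.
In each fiber of $e$, map $\{0<\norm{v}\leq2\}$ radially onto $\{1<\norm{v}\leq2\}$.
By \eqref{eq:taper}, the set $e(P^\circ\times2B^{n-k})$ is closed in $\R^n\setminus\partial P$.
Extending by the identity, we therefore get a homeomorphism $\kappa:\R^n\setminus P\to\R^n\setminus B$.
Again by \eqref{eq:taper},
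\begin{equation}\label{eq:kappa}
\norm{\kappa^{\pm1}(y)-y}\leq2\dist(y,\partial P).
\end{equation}

The sphere $S=\widetilde\Phi(\partial B^n)$ is locally flat, and hence $1$-LCC, outside $\partial P$.
Let $x\in\partial P$, and consider a small loop near $x$ which misses $S$.
Since $B\setminus S$ is open by invariance of domain, the loop lies in $B\setminus S$ or in $\R^n\setminus B$.
In the first case, it has a small null-homotopy in $B\setminus S$, because $\widetilde\Phi$ is a homeomorphism.
In the second case, we apply $\kappa^{-1}$, contract the loop in $\R^n\setminus P$ near $x$, and apply $\kappa$.
The resulting null-homotopy is small by \eqref{eq:kappa}.
Thus $S$ is $1$-LCC everywhere.

By Theorem~\ref{thm:top}, the closure of $(\R^n\cup\{\infty\})\setminus B$ is homeomorphic to $B^n$.
We may take $\infty$ as its center.
Coning from $\infty$ extends $\widetilde\Phi$ to a homeomorphism of $\R^n$.
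\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The proof rests on Theorem~\ref{thm:strata} and on the following proposition, by which any straightening of the Pareto set can be made compatible with the objectives.

\begin{proposition}\label{prop:upgrade}
Let $H_0:\R^{m-1}\times\R^{n-m+1}\to\R^n$ be a homeomorphism such that $X^*(f)=H_0(K\times\{0\})$, and let $\rho:\R^{m-1}\to K$ be a continuous retraction.
Then there are position--distance coordinates $(H,K,\rho)$ with $H=H_0$ on $K\times\{0\}$.
\end{proposition}

Let us first deduce Theorem~\ref{thm:main} from these two results.
Since $\Phi$ embeds $\Delta^{m-1}$ in $\R^n$, we have $n\geq m-1$.
Let $x=\Phi(w)$ and $I=\{i\mid w_i>0\}$.
As $\Phi$ is injective, $x\in X^*(f_J)$ holds if and only if $J\supseteq I$.
The interior of the cell $X^*(f)$ is therefore $S_M(f)$, and it is locally flat by Theorem~\ref{thm:strata}.

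At a boundary point $x$, we have $I\neq M$, $x\in X^*(f_I)$, and $x\notin X^*(f_{M\setminus\{i\}})$ for all $i\in I$.
By Lemma~\ref{lem:basic}\,(2), these are the hypotheses of Lemma~\ref{lem:cone} with $V=\R^n$.
Hence $X^*(f)$ is $1$-LCC at $x$ by Lemma~\ref{lem:lcc}.
A homeomorphism of $\R^{m-1}$ carries $\Delta^{m-1}$ onto $B^{m-1}$, and so Lemma~\ref{lem:cell} extends $\Phi$ to a homeomorphism $H_0$ of $\R^n$.
Proposition~\ref{prop:upgrade} now gives Theorem~\ref{thm:main}.

It remains to prove the two results.
For the first, we place the Pareto set inside a hypersurface $\Sigma_V$, which reduces every codimension to codimension one.

\begin{proof}[Proof of Theorem~\ref{thm:strata}]
Each $S_I(f)$ lies in $X^*(f)$ by Lemma~\ref{lem:basic}\,(2).
Conversely, $x\in X^*(f)$ lies in $S_I(f)$ for any minimal $I$ with $x\in X^*(f_I)$.
For the second assertion, we may replace $f$ by $f_I$, and thus assume that $I=M$.
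If $m=1$, then $S_M(f)$ is a point.

Let $m\geq2$ and $x\in S_M(f)$.
Near $x$, the sets $S_M(f)$ and $X^*(f)$ coincide.
There are vectors $v_1,\dots,v_m$ satisfying \eqref{eq:vi}.
By continuity,
\begin{equation}\label{eq:near}
f_j(y+v_i)<f_j(y)\qquad(j\neq i)
\end{equation}
for all $y$ near $x$.

Let $V$ be any subspace containing $v_1,\dots,v_m$.
For $(u,b)$ near $\chi_V(x)$, the point $y=q_V(u,b)$ is near $x$.
If $f_i(y)-u_i<\max_j(f_j(y)-u_j)$ for some $i$, then by \eqref{eq:near} the maximum would be smaller at $y+tv_i$ for small $t>0$.
Hence all the numbers $f_i(y)-u_i$ are equal, that is, $\chi_V(q_V(u,b))=(u,b)$.
On the other hand, $q_V\circ\chi_V$ is the identity on $\Sigma_V$.
We have proved the following:
\begin{itemize}
\item[$(*)$] $\chi_V$ maps a neighborhood of $x$ in $\Sigma_V$ homeomorphically onto an open subset of $E\times V^\perp$, and its inverse is $q_V$.
\end{itemize}

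For $V=\R^n$, this says that near $x$ the Pareto set is an $(m-1)$-manifold parametrized by $q$.
Thus $n\geq m-1$.
If $n=m-1$, the assertion follows from invariance of domain.

Suppose that $n\geq m$, and choose $V$ of dimension $m$.
By $(*)$, the set $\Sigma_V$ is an $(n-1)$-manifold near $x$.
For every $y\in\Sigma_V$ near $x$, the set $A_V(y)$ is homotopy equivalent to the $0$-sphere by \eqref{eq:near} and Lemma~\ref{lem:cone}.
By Lemma~\ref{lem:lcc} and Theorem~\ref{thm:top}\,(1), the hypersurface $\Sigma_V$ is locally flat at $x$.
Consequently, a neighborhood of $x$ in $\R^n$ has an open embedding into $E\times V^\perp\times\R$ which sends $y\in\Sigma_V$ to $(\chi_V(y),0)$.
In this chart, the Pareto set near $x$ is the graph
\[
\{(u,\,b_V(q(u)),\,0)\mid u\text{ near }z(x)\}.
\]
The homeomorphism $(u,b,t)\mapsto(u,b-b_V(q(u)),t)$ straightens this graph.
\end{proof}

For the second result, we push points along a flow on which all objectives increase.
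Flows of this kind were considered by Smale \cite{Smale} in the smooth case.

\begin{proof}[Proof of Proposition~\ref{prop:upgrade}]
Set $P=X^*(f)$ and $\Omega=\R^n\setminus P$.

\emph{Step 1: a flow.}
The open sets $\{y\mid f(x)<f(y)\}$ $(x\in\R^n)$ cover $\Omega$, and the sets $\{x\mid f(x)<f(y)\}$ are convex.
A partition of unity therefore gives a smooth mapping $c:\Omega\to\R^n$ with $f(c(y))<f(y)$.
Let $y(t)$ be a maximal solution of $\dot y=y-c(y)$ in $\Omega$.
We can write $y(t-h)=(1-h)y(t)+hc_h$, where $c_h\to c(y(t))$ as $h\to0$.
By Lemma~\ref{lem:basic}\,(1), we get $f(y(t-h))<f(y(t))$ for all small $h>0$.
Thus the minimum of $f_i(y(t))$ on a compact interval is attained only at its left end.
Hence every $f_i$, and also $T$, is strictly increasing along trajectories.

The function $T$ takes all values in $(0,\infty)$ on each trajectory.
Otherwise, a half of the trajectory would stay in a compact subset of $\Omega$, and $T$ would be constant on its non-empty invariant limit set.
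For $y\in\Omega$ and $s>0$, let $\Gamma(y,s)$ be the point on the trajectory of $y$ at which $T=s$.
By strict monotonicity, $\Gamma$ is continuous.

Let $\beta$ be a homeomorphism of $[0,\infty)$ with $\beta(t)\geq t$.
Define
\[
\Psi(y)=\Gamma(y,\beta(T(y)))\quad(y\in\Omega),\qquad\Psi(x)=x\quad(x\in P).
\]
This is a bijection of $\R^n$, whose inverse is defined in the same way with $\beta^{-1}$.
Both are continuous on $\Omega$.
If $y_k\to x\in P$, then $T(\Psi^{\pm1}(y_k))\to0$.
Hence the sequence $\Psi^{\pm1}(y_k)$ is bounded, and each of its limit points $x'$ lies in $P$.
Moreover, $f(x')\geq f(x)$ for the sign $+$, and $f(x')\leq f(x)$ for the sign $-$.
By Lemma~\ref{lem:basic}\,(2), $x'=x$.
Thus $\Psi$ is a homeomorphism of $\R^n$.

\emph{Step 2: property \textup{(P2)}.}
Define a retraction $R:\R^n\to P$ by $R(H_0(u,v))=H_0(\rho(u),0)$.
We choose $\beta$ so that
\begin{equation}\label{eq:dom}
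f(R(y))<f(\Psi(y))\qquad(y\in\Omega).
\end{equation}
Take $s_0$ larger than the oscillation of every $f_i$ on $P$.
Then $T(y')\geq s_0$ implies $f(y')>f(x)$ for all $x\in P$.
For $k\geq0$, set $s_k=2^{-k}s_0$ and
\[
\gamma_k=\min\{f_i(\Gamma(y,s_k))-f_i(y)\mid i\in M,\ T(y)=s_k/2\}.
\]
By compactness, $\gamma_k>0$.
Since $R$ is the identity on $P$, there is a sequence $t_k\in(0,s_k/2]$, strictly decreasing to $0$, such that
\[
f_i(R(y))-f_i(y)<\gamma_k\qquad(i\in M,\ T(y)\leq t_k).
\]
It follows that $f(R(y))<f(\Gamma(y,s))$ whenever $0<T(y)\leq t_k$ and $s\geq s_k$.

Let $\beta(0)=0$ and $\beta(t_{k+1})=s_k$ for $k\geq0$.
Interpolate linearly, and give $\beta$ slope $1$ on $[t_1,\infty)$.
Then $\beta\geq s_k$ on $[t_{k+1},t_k]$, and $\beta\geq s_0$ on $[t_1,\infty)$.
Hence $\beta(t)\geq t$, and \eqref{eq:dom} holds.
Therefore $H_1=\Psi\circ H_0$ satisfies (P1) and (P2).

\emph{Step 3: property \textup{(P3)}.}
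There is nothing to prove if $n=m-1$.
Otherwise, consider the differences $f_i(H_1(u,v))-f_i(H_1(u,0))$ for $i\in M$ and $u\in K$.
For $t>0$, let $a(t)$ be their infimum over $\norm{v}\geq t$, and let $b(t)$ be their supremum over $\norm{v}\leq t$.
By (P2) and the boundedness of the sublevel sets, $a(t)>0$, and $a(t)\to\infty$ as $t\to\infty$.
Also, $b(t)$ is finite and tends to $0$ as $t\to0$.
Hence there is a strictly increasing sequence $(\lambda_k)_{k\in\mathbb Z}$, with limits $0$ and $\infty$, such that $b(\lambda_k)<a(\lambda_{k+1})$.

Take a homeomorphism $\psi$ of $[0,\infty)$ with $\psi(2^{k/2})=\lambda_k$, and set
\[
H(u,v)=H_1\bigl(u,\psi(\norm{v})\,v/\norm{v}\bigr)\quad(v\neq0),\qquad H(u,0)=H_1(u,0).
\]
Properties (P1) and (P2) are preserved.
For $v\neq0$ and $0\leq t\leq\frac12$, there is $k$ with $t\norm{v}\leq2^{k/2}$ and $2^{(k+1)/2}\leq\norm{v}$.
The inequality $b(\lambda_k)<a(\lambda_{k+1})$ then gives (P3).
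\end{proof}

\section{Application to non-simplicial problems}\label{sec:app}
In Section~\ref{sec:many}, we prove Theorem~\ref{thm:many} and apply it to the elastic net.
In Section~\ref{sec:knots}, we prove Theorem~\ref{thm:knot}.

\subsection{Problems with many variables}\label{sec:many}
When $n\geq2m$, general position can replace the lemmas on ascent directions.
We combine Proposition~\ref{prop:upgrade} with Klee's shearing trick \cite{Klee} and a generic projection argument as in \cite{SYC}.

\begin{proof}[Proof of Theorem~\ref{thm:many}\,(1)]
For $m=1$, the Pareto set is a point, and Proposition~\ref{prop:upgrade} applies to a translation.
Let $m\geq2$ and $P=X^*(f)$.
The proof of \cite[Lemma~11]{MHI} shows that, for some $\alpha_0>0$,
\[
\alpha_0\norm{x^*(w)-x^*(w')}^2\leq\sum_{i\in M}|w_i-w_i'|\,\bigl|f_i(x^*(w))-f_i(x^*(w'))\bigr|.
\]
Convex functions on $\R^n$ are Lipschitz on compact sets.
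Hence $x^*$ and $z\circ x^*$ are Lipschitz.
By Theorem~\ref{thm:MHI}, the set
\[
Z=\{(z(x)-z(x'),\,x-x')\mid x,x'\in P,\ x\neq x'\}
\]
can be covered by $O(\delta^{-(2m-2)})$ sets of diameter at most $\delta$.
Both components of each point of $Z$ are non-zero, since $q\circ z$ is the identity on $P$.

Choose $a_1,\dots,a_n$ in the unit ball of $\R^n$ and $c_1,\dots,c_n$ in the unit ball of $E$, independently and uniformly at random.
For $0\leq k\leq n$, define $\iota_k:P\to\R^n$ by
\[
\iota_k(x)=\bigl(\inn{c_1}{z(x)},\dots,\inn{c_k}{z(x)},\inn{a_{k+1}}{x},\dots,\inn{a_n}{x}\bigr).
\]
For $k\geq1$, the mappings $\iota_{k-1}$ and $\iota_k$ differ only in the $k$-th component.
Let $\pi_k:P\to\R^{n-1}$ consist of the other components.

We claim that $\pi_k$ is almost surely injective.
Fix $\eta>0$, and let $Z_\eta$ be the part of $Z$ where both components have norm at least $\eta$.
It has a $\delta$-net of $O(\delta^{-(2m-2)})$ points.
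If the $n-1$ linear forms defining $\pi_k$ have a common zero in $Z_\eta$, then all of them have absolute value at most $\delta$ at some point of the net.
This has probability $O(\delta^{n-1-(2m-2)})$, which tends to $0$ with $\delta$ since $n\geq2m$.
Letting $\eta\to0$ proves the claim.

Fix a choice for which all $\pi_k$ are injective, the $a_j$ span $\R^n$, and the $c_j$ span $E$.
The difference of the $k$-th components of $\iota_k$ and $\iota_{k-1}$ is a continuous function on the compact set $\pi_k(P)$.
Extend it continuously to $\R^{n-1}$.
Adding the extension to the $k$-th coordinate is a homeomorphism of $\R^n$ which carries $\iota_{k-1}$ to $\iota_k$.
Up to linear isomorphisms, $\iota_0$ is the inclusion and $\iota_n$ is $x\mapsto(z(x),0)$.
We thus obtain a homeomorphism $H_0$ with $H_0(z(x),0)=x$ for $x\in P$.
Now apply Proposition~\ref{prop:upgrade} with $\rho=z\circ q$.
\end{proof}

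\begin{example}
In \cite{MHI}, the elastic net with $n$ predictors is written as a strongly convex problem with three objectives.
It is not simplicial, because the two penalty objectives are both minimized at $0$.
For $n\geq6$ and for any data, Theorem~\ref{thm:many}\,(1) splits the space of all coefficient vectors into two position variables and $n-2$ distance variables.
The trained models are the points of $K\times\{0\}$.
Over any position in $K$, halving non-zero distance variables lowers all three objectives.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:many}\,(2)]
Let $g_3,\dots,g_m$ be a basis of an $(m-2)$-dimensional subspace $F\subseteq\R^n$, and set $g_1=g_2=-(g_3+\dots+g_m)$.
Since $n\leq2\dim F$, there is a linear mapping $N$ which vanishes on $F^\perp$ and maps $F$ onto $F^\perp$.
For small $\varepsilon>0$, the matrix $R=\varepsilon(\id+\varepsilon(N+N^\top))$ satisfies $F+RF=\R^n$, and $Q_2=R^{-1}-(m-2)\id$ is positive definite.
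Set $Q_i=\id$ for $i\neq2$, and
\[
f_i(x)=\inn{g_i}{x}+\tfrac12\inn{x}{Q_ix}.
\]

We have $x^*(w)=-(\sum_iw_iQ_i)^{-1}\sum_iw_ig_i$.
The restrictions of $x^*$ to $\Delta_{M\setminus\{2\}}$ and $\Delta_{M\setminus\{1\}}$ vanish at the barycenters.
The images of their differentials there are $F$ and $RF$, respectively.
Hence the mapping $x^*(w)-x^*(w')$ on the product of these faces is a submersion at an interior zero.
By Brouwer's fixed point theorem, every continuous mapping sufficiently close to it has a zero.
Thus no continuous mapping $X^*(f)\to\R^n$ sufficiently close to the inclusion has its image disjoint from $X^*(f)$.

If (P1) held, then $H(u,0)\mapsto H(u,v)$ would be such a mapping for small $v\neq0$.
Since $n\geq m$, such $v$ exists, and we have a contradiction.
\end{proof}

\subsection{Knotted Pareto sets}\label{sec:knots}

\begin{proof}[Proof of Theorem~\ref{thm:knot}\,(1)]
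Let $P=P_1\cup\dots\cup P_N$, where the $P_j$ are convex polytopes with a common point.
Set $d_j(y)=\dist(y,P_j)$.
For each $j$ and each vertex $a$ of $P_j$, take the strongly convex objective
\[
f_{j,a}(y)=\norm{y-a}^2+\lambda d_j(y),
\]
where $\lambda>0$ is chosen below.
A convex combination $\sum_aw_aa$ of the vertices of $P_j$ is the unique minimizer of $\sum_aw_af_{j,a}$.
Hence $P\subseteq X^*(f)$.

If $y$ lies outside the convex hull of $P$, then the nearest-point projection onto this hull lowers all objectives.
Now let $y$ lie in the convex hull but not in $P$.
By Hoffman's error bound \cite{Hoffman}, there is $h\geq1$, independent of $y$, such that
\[
\dist\Bigl(y,\bigcap_{j\in J}P_j\Bigr)\leq h\max_{j\in J}d_j(y)\qquad(\emptyset\neq J\subseteq\{1,\dots,N\}).
\]
Renumber the polytopes so that $0<d_1(y)\leq\dots\leq d_N(y)$.
Let $u_k$ be the unit vector from $y$ toward the nearest point of $P_1\cap\dots\cap P_k$.
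The function $d_j$ is convex, $1$-Lipschitz and differentiable at $y$.
Its derivative along $u_k$ is therefore at most $0$ if $k>j$, at most $-1/h$ if $k=j$, and at most $1$ if $k<j$.

Set $\theta=2h+1$ and $u=\sum_k\theta^ku_k$.
Then $\norm{u}\leq\theta^{N+1}$, and the derivative of $d_j$ along $u$ is at most
\[
-\frac{\theta^j}{h}+\sum_{k<j}\theta^k\leq-\frac{\theta^j}{2h}\leq-1.
\]
If $\lambda>2\theta^{N+1}\diam P$, all objectives decrease along $u$.
Hence $X^*(f)=P$.

For the last assertion, take a polygonal trefoil knot in $\R^3\times\{1\}$.
Let $P$ be the union of the triangles spanned by $0\in\R^4$ and the edges of the knot.
This is a $2$-cell with interior point $0$.
For every open ball $U$ around $0$ of radius less than $1$, the group $\pi_1(U\setminus P)$ is the trefoil group, and inclusions of such balls induce isomorphisms.
If $P$ were flat, one of these isomorphisms would factor through $\pi_1(\R^4\setminus\R^2)=\mathbb Z$.
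This is impossible, since the trefoil group is not abelian.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knot}\,(2)]
Let $P=X^*(f)$ be a $k$-cell, where we may assume that $k\geq1$.
For $x\in P$, let $W_x\subseteq\R^m$ be the orthogonal complement of the image of $df_x$.
The fiber of $x^*$ over $x$ is the convex set $\Delta^{m-1}\cap W_x$.
By the Vietoris--Begle theorem, $P\setminus\{x\}$ has the same cohomology as $\Delta^{m-1}\setminus W_x$.
If $W_x$ contains a vector $w>0$, the latter set is homotopy equivalent to the sphere of dimension $\rank df_x-1$.
Otherwise, it is star-shaped with respect to the barycenter.
Consequently, $W_x$ contains a positive vector if and only if $x\in P^\circ$, and in this case $\rank df_x=k$.

Let $x\in\partial P$.
The set $A_{\R^n}(x)$ consists of the unit vectors of the convex cone $C=\{v\mid df_x(v)\geq0\}$.
Since $W_x$ contains no positive vector, Stiemke's theorem of the alternative gives $v_0\in C$ with $df_x(v_0)\neq0$.
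Then $-v_0\notin C$, and straight segments contract $C\setminus\{0\}$ to $v_0$.
By Lemma~\ref{lem:lcc}, $P$ is $1$-LCC at $x$.

Let $x\in P^\circ$, and choose $J\subseteq M$ with $|J|=k$ such that $d(f_J)_x$ has rank $k$.
We claim that $f_J$ is injective on $P$ near $x$.
Otherwise, there are $x_\ell\neq x'_\ell$ in $P^\circ$, both tending to $x$, with $f_J(x_\ell)=f_J(x'_\ell)$.
Since $f$ is injective on $P$, we may assume that the unit vectors $d_\ell$ in the direction of $f(x'_\ell)-f(x_\ell)$ converge to a unit vector $d$.
Its components in $J$ vanish.

Let $w\in W_x$ be positive.
As the rank is constant on $P^\circ$, the vector $w$ is a limit of positive vectors $w_\ell\in W_{x_\ell}$, and also of positive vectors $w'_\ell\in W_{x'_\ell}$.
The points $x_\ell$ and $x'_\ell$ minimize the corresponding weighted sums, so $\inn{w_\ell}{d_\ell}\geq0\geq\inn{w'_\ell}{d_\ell}$.
Hence $\inn{w}{d}=0$.
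Such vectors $w$ span $W_x$, and thus $d=df_x(v)$ for some $v$.
Then $v\in\ker d(f_J)_x=\ker df_x$, which gives the contradiction $d=0$.

Complete $f_J$ to a $C^1$ chart at $x$.
By the claim and invariance of domain, $P$ is locally the graph of a continuous mapping on an open subset of $\R^k$.
Hence $P^\circ$ is locally flat, and $P$ is flat by Lemma~\ref{lem:cell}.
\end{proof}

\section{Conclusions}\label{sec:conc}
For unconstrained admissible problems, and in particular for strongly convex ones, simpliciality determines how the Pareto set lies in the decision space.
Every simplicial parametrization extends to global position--distance coordinates.
Outside the simplicial class, Pareto sets of strongly convex problems can be knotted cells, but only if the objectives are not of class $C^1$.

Three questions remain open.
First, we do not know whether Theorem~\ref{thm:many}\,(1) holds for $2m-3\leq n\leq2m-1$.
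A positive answer would match the condition $n-2m+4>0$ for generic simpliciality in \cite{HHIKT}.
Second, the constant $\frac12$ in (P3) can be replaced by any fixed number less than $1$, with the same proof, but we have not shown that a single $H$ works for all $t<1$.
Third, our proof of Theorem~\ref{thm:main} gives no practical way to compute $H$, and it would be useful to find one for piecewise quadratic objectives.

\begin{thebibliography}{99}

\bibitem{Benoist}
J.~Benoist.
Contractibility of the efficient set in strictly quasiconcave vector maximization.
\emph{J. Optim. Theory Appl.}, 110:325--336, 2001.

\bibitem{Bing}
R.~H. Bing.
A surface is tame if its complement is 1-ULC.
\emph{Trans. Amer. Math. Soc.}, 101:294--305, 1961.

\bibitem{Brown1}
M.~Brown.
A proof of the generalized Schoenflies theorem.
\emph{Bull. Amer. Math. Soc.}, 66:74--76, 1960.

\bibitem{Brown2}
M.~Brown.
Locally flat imbeddings of topological manifolds.
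\emph{Ann. of Math.}, 75:331--341, 1962.

\bibitem{Cernavskii}
A.~V. \v{C}ernavski\u{\i}.
Coincidence of local flatness and local simple-connectedness for embeddings of $(n-1)$-dimensional manifolds in $n$-dimensional manifolds when $n>4$.
\emph{Mat. Sb.}, 91(133):279--286, 1973.

\bibitem{Daverman}
R.~J. Daverman.
Locally nice codimension one manifolds are locally flat.
\emph{Bull. Amer. Math. Soc.}, 79:410--413, 1973.

\bibitem{DV}
R.~J. Daverman and G.~A. Venema.
\emph{Embeddings in Manifolds}, volume 106 of Graduate Studies in Mathematics.
American Mathematical Society, 2009.

\bibitem{DTLZ}
K.~Deb, L.~Thiele, M.~Laumanns, and E.~Zitzler.
Scalable test problems for evolutionary multiobjective optimization.
In \emph{Evolutionary Multiobjective Optimization}, pages 105--145. Springer, 2005.

\bibitem{DM}
A.~Ya. Dubovitskii and A.~A. Milyutin.
Extremum problems in the presence of restrictions.
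\emph{USSR Comput. Math. Math. Phys.}, 5(3):1--80, 1965.

\bibitem{FoxArtin}
R.~H. Fox and E.~Artin.
Some wild cells and spheres in three-dimensional space.
\emph{Ann. of Math.}, 49:979--990, 1948.

\bibitem{FQ}
M.~H. Freedman and F.~Quinn.
\emph{Topology of 4-Manifolds}.
Princeton University Press, 1990.

\bibitem{HHIKT}
N.~Hamada, K.~Hayano, S.~Ichiki, Y.~Kabata, and H.~Teramoto.
Topology of Pareto sets of strongly convex problems.
\emph{SIAM J. Optim.}, 30(3):2659--2686, 2020.

\bibitem{HI}
N.~Hamada and S.~Ichiki.
Simpliciality of strongly convex problems.
\emph{J. Math. Soc. Japan}, 73(3):965--982, 2021.

\bibitem{Hillermeier}
C.~Hillermeier.
\emph{Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach}.
Birkh\"auser, 2001.

\bibitem{Hoffman}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{J. Research Nat. Bur. Standards}, 49:263--265, 1952.

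\bibitem{WFG}
S.~Huband, P.~Hingston, L.~Barone, and L.~While.
A review of multiobjective test problems and a scalable test problem toolkit.
\emph{IEEE Trans. Evol. Comput.}, 10(5):477--506, 2006.

\bibitem{Klee}
V.~L. Klee.
Some topological properties of convex sets.
\emph{Trans. Amer. Math. Soc.}, 78:30--45, 1955.

\bibitem{Kuhn}
H.~W. Kuhn.
On a pair of dual nonlinear programs.
In \emph{Nonlinear Programming}, pages 37--54. North-Holland, 1967.

\bibitem{Lacher}
R.~C. Lacher.
Locally flat strings and half-strings.
\emph{Proc. Amer. Math. Soc.}, 18:299--304, 1967.

\bibitem{MHI}
Y.~Mizota, N.~Hamada, and S.~Ichiki.
All unconstrained strongly convex problems are weakly simplicial.
arXiv:2106.12704, 2021.

\bibitem{PS}
A.~Pascoletti and P.~Serafini.
Scalarizing vector optimization problems.
\emph{J. Optim. Theory Appl.}, 42:499--524, 1984.

\bibitem{Peleg}
B.~Peleg.
Topological properties of the efficient point set.
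\emph{Proc. Amer. Math. Soc.}, 35:531--536, 1972.

\bibitem{SYC}
T.~Sauer, J.~A. Yorke, and M.~Casdagli.
Embedology.
\emph{J. Statist. Phys.}, 65:579--616, 1991.

\bibitem{Smale}
S.~Smale.
Global analysis and economics I: Pareto optimum and a generalization of Morse theory.
In \emph{Dynamical Systems}, pages 531--544. Academic Press, 1973.

\bibitem{TFY}
H.~Tanabe, E.~H. Fukuda, and N.~Yamashita.
New merit functions for multiobjective optimization and their properties.
\emph{Optimization}, 73:3821--3858, 2024.

\end{thebibliography}
\end{document}
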